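\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\GL}{\mathrm{GL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Almost Sure Chaos of Discrete-time Linear Inclusions\\ under Markovian Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_1,\dotsc,S_K$ be real nonsingular $d$-by-$d$ matrices. Following Dai, Huang, Huang and Xiao, call a switching law chaotic if the norm of every nonzero trajectory has lower limit $0$ and upper limit $+\infty$. For switching driven by a finite irreducible Markov chain, we prove that chaotic laws have probability $0$ or $1$, and that the probability is $1$ exactly when all Lyapunov exponents vanish and the product along some cycle of the chain is a contraction. No irreducibility of the matrices is assumed. The main step is an inequality for products $A_n$ of independent, identically distributed invertible matrices with a logarithmic moment of order $p>2$: for each $x$ outside a finite union of proper subspaces,
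\[
\inf_{n\ge1}\|A_nx\|/\rho(A_n)>0\quad\text{almost surely},
\]
where $\rho$ is the spectral radius. For such products we also decide, for every initial state of exponent zero, whether its trajectory oscillates between $0$ and $\infty$ or stays away from $0$.
\end{abstract}

\section{Introduction}\label{sec1}

One linear map of $\R^d$ cannot be chaotic, but switching among several linear maps can drive two trajectories arbitrarily close together and arbitrarily far apart infinitely often. Dai, Huang, Huang and Xiao \cite{D1} made this the basis of a Li--Yorke type notion of chaos for linear inclusions. In \cite{D2} they related it to the question, raised in \cite{SWMWK}, of recognizing chaos from the constituent subsystems. Their criterion produces a set of chaotic switching laws that is large in the sense of Baire category. Such a set may be invisible when the switching is random. In this paper we determine exactly when chaos occurs under Markovian switching.

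\subsection{Basic concept}\label{sec1.1}

Let $\bK=\{1,\dotsc,K\}$ and $S_1,\dotsc,S_K\in\GL(d,\R)$, and consider the inclusion
\begin{equation}\label{eq1.1}
x_n\in\{S_kx_{n-1}\}_{k\in\bK},\qquad x_0\in\R^d,\ n\ge1 .
\end{equation}
A switching law $\sigma\in\varSigma_{\bK}^+=\bK^{\mathbb N}$ determines the trajectories $x_n(x_0,\sigma)=S_{\sigma(n)}\dotsm S_{\sigma(1)}x_0$. We use Euclidean norms and the associated operator norms. We write $\rho(A)$ for the spectral radius of $A$ and $\|A\|_{\mathrm{co}}=\|A^{-1}\|^{-1}$ for its conorm.

\begin{defn}\label{def1.1}
A sequence of vectors $(x_n)$ is \emph{irregular} if
\[
\liminf_{n\to\infty}\|x_n\|=0\quad\text{and}\quad\limsup_{n\to\infty}\|x_n\|=+\infty .
\]
As in \cite{D1}, a law $\sigma$ is \emph{chaotic} if $(x_n(x_0,\sigma))_{n\ge1}$ is irregular for every $x_0\ne0$.
\end{defn}

By compactness of the unit sphere, the chaotic laws form a $G_\delta$ set, which is in particular measurable.

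By a \emph{Markov measure} $\PP$ on $\varSigma_{\bK}^+$ we mean the law of a stationary irreducible Markov chain on $\bK$. It is ergodic, so System \eqref{eq1.1} has $d$ Lyapunov exponents at $\PP$, counted with multiplicity \cite{Ose}. A \emph{cycle} is a word $(k_1,\dotsc,k_m)$ for which all transitions $k_1\to\dotsb\to k_m\to k_1$ have positive probability. It is \emph{contracting} if $\|S_{k_m}\dotsm S_{k_1}\|<1$, and \emph{expanding} if $\|S_{k_m}\dotsm S_{k_1}\|_{\mathrm{co}}>1$. Since cycles can be repeated, a contracting cycle exists if and only if the product along some cycle has spectral radius less than $1$. If all transitions have positive probability, every word is a cycle.

\subsection{Main statements}\label{sec1.2}

Two facts are proved in \cite{D1}. A contracting word and an expanding word together make the chaotic laws residual \cite[Theorem 1.2]{D1}. A nonzero Lyapunov exponent makes them a null set \cite[Proposition 2.5]{D1}. Our first result shows that these two conditions combine into a complete criterion.

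\begin{theorem}\label{thm1.2}
For System \eqref{eq1.1} and a Markov measure $\PP$, the following are equivalent.
\begin{enumerate}
\item[(a)] The chaotic laws have positive probability.
\item[(b)] Almost every law is chaotic.
\item[(c)] All Lyapunov exponents at $\PP$ vanish and there is a contracting cycle.
\item[(d)] All Lyapunov exponents at $\PP$ vanish and there is an expanding cycle.
\end{enumerate}
\end{theorem}

A typical trajectory tends to $0$ if the top exponent is negative, and to $\infty$ if it is positive. The next result covers the remaining case.

\begin{theorem}\label{thm1.3}
For System \eqref{eq1.1} and a Markov measure $\PP$, the following hold.
\begin{enumerate}
\item[(1)] If there is no contracting cycle, then for $\PP$-a.e.\ $\sigma$ we have $\inf_n\|x_n(x_0,\sigma)\|>0$ for Lebesgue-a.e.\ $x_0$.
\item[(2)] If there is a contracting cycle and the top exponent is $0$, then for $\PP$-a.e.\ $\sigma$ the states whose trajectories decay exponentially form a proper subspace, and every other state has an irregular trajectory.
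\end{enumerate}
\end{theorem}

Both theorems come from results on independent products. Let $\mu$ be a Borel probability measure on $\GL(d,\R)$ such that
\begin{equation}\label{eq1.2}
\int N(g)^p\,d\mu(g)<\infty\ \text{ for some }p>2,\qquad N(g):=\log\max\{\|g\|,\|g^{-1}\|\}.
\end{equation}
Let $g_1,g_2,\dotsc$ be independent with law $\mu$, and put $A_0=\mathrm{Id}$ and $A_n=g_n\dotsm g_1$. Let $\Gamma$ be the semigroup generated by the support of $\mu$. Its Zariski closure $G$ in $\GL(d,\R)$ is a group, whose Zariski identity component $G^0$ is a normal subgroup of finite index. For $x\neq0$ put
\[
V_x=\operatorname{span}(G^0x),\qquad \lambda(x)=\lim_{n\to\infty}\tfrac1n\log\|A_nx\|.
\]
The limit exists almost surely and is not random \cite{FK,Hen}.

\begin{theorem}\label{thm1.4}
Assume \eqref{eq1.2}.
\begin{enumerate}
\item[(1)] There is a finite union $E$ of proper subspaces of $\R^d$ such that for every $x\notin E$,
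\[
\inf_{n\ge1}\frac{\|A_nx\|}{\rho(A_n)}>0\quad\text{almost surely}.
\]
\item[(2)] If $G=G^0$, then for every $x\ne0$ we have $\inf_n\|A_nx\|/\rho(A_n|_{V_x})>0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm1.5}
Assume \eqref{eq1.2}, and let $x\ne0$ satisfy $\lambda(x)=0$. If $\rho(g|_{V_x})<1$ for some $g\in\Gamma\cap G^0$, then $(A_nx)$ is almost surely irregular. Otherwise $\inf_n\|A_nx\|>0$ almost surely.
\end{theorem}

Thus, once the exponent is zero, the alternative depends only on the support of $\mu$. For $d=1$, Theorem~\ref{thm1.5} is the classical oscillation of a nondegenerate centered random walk \cite{CF}.

\subsection{Outline}

Section~\ref{sec2} compares residual and almost sure chaos, discusses earlier work, and collects the tools we need. Section~\ref{sec3} shows that a single contraction forces oscillation when the top exponent is zero. Section~\ref{sec4} contains the main new argument, which proves Theorem~\ref{thm1.4}, and then completes the proofs of the other theorems. Section~\ref{sec5} contains concluding remarks.

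\section{Random switching laws}\label{sec2}

\subsection{Residual chaos and almost sure chaos}\label{sec2.1}

A product can shrink a given vector by cancellation without being a contraction. The following example shows that this can happen to all vectors along one law. The necessity of a contracting cycle in Theorem~\ref{thm1.2} therefore cannot be proved law by law.

\begin{example}\label{ex2.1}
Let
\[
S_1=\begin{pmatrix}2&0\\0&1/2\end{pmatrix},\quad S_2=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad S_3=S_1^{-1},\quad S_4=S_2^{-1}.
\]
The products form a countable group. It contains the maps $(u,v)\mapsto(2^m(u+tv),2^{-m}v)$ for all integers $m$ and dyadic rationals $t$. Hence the orbit of each nonzero vector is unbounded and accumulates at $0$. The laws whose partial products visit every group element infinitely often form a dense $G_\delta$ set, and all of them are chaotic. Both exponents vanish at the uniform Bernoulli measure. However, all products have determinant $1$, so Theorem~\ref{thm1.2} says that almost no law is chaotic.

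Now concatenate independent random words with product $\mathrm{Id}$, using a distribution of finite mean length that charges every such nonempty word. The stationary version of this process is ergodic, and its partial products almost surely visit every group element infinitely often. So Theorem~\ref{thm1.2} is false for general ergodic measures.
\end{example}

When $\Gamma$ is \emph{strongly irreducible}, that is, preserves no finite union of nonzero proper subspaces, lasting cancellation is excluded by the theory of Furstenberg and Guivarc'h--Raugi: $\|A_nx\|$ is almost surely comparable with $\|A_n\|$ \cite{GR,BL}. Oscillation and recurrence at exponent zero were studied under irreducibility assumptions by Bougerol \cite{Bou} and by Guivarc'h and Raja \cite{GRa}.

For reducible products, the laws of large numbers for $\|A_nx\|$ \cite{FK,Hen} and for $\rho(A_n)$ \cite{AS} compare these quantities only up to a factor $e^{o(n)}$, which decides nothing at exponent zero. The limit theorems of Barrientos and Malicet \cite{BM} concern a simple top exponent, whereas in Theorem~\ref{thm1.2} all exponents coincide.

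The closest earlier results that we know concern critical affine recursions, which are products with two diagonal blocks, one of them trivial. Their local contraction property was established for scalar linear part by Babillot, Bougerol and \'Elie \cite{BBE} and Brofferio \cite{Bro}. Aoun, Brofferio and Peign\'e \cite{ABP} recently established it for strongly irreducible and proximal linear part. Here we allow any number of diagonal blocks, of any type and with arbitrary couplings.

\subsection{Irreducible blocks and martingales}\label{sec2.2}

In this subsection we assume \eqref{eq1.2} and $G=G^0$. A \emph{module} is a quotient of two $G$-invariant subspaces of $\R^d$, with the induced Euclidean norm. For a nonzero module $V$, let $\|g\|_V$ be the norm of $g$ on $V$ and let $\lambda(V)$ be the top exponent of $(A_n)$ on $V$. Define the random subspaces
\[
V^{<t}=\bigl\{v\in V:\ \limsup_n\tfrac1n\log\|A_nv\|<t\bigr\}.
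\]
Since $G$ is Zariski connected, $\Gamma$ acts strongly irreducibly on each simple module. We use three known facts.

\begin{enumerate}
\item[(F1)] \cite{Ose,Hen} If $U$ is a submodule of $V$, the exponents on $V$ are those on $U$ together with those on $V/U$, with multiplicities. Almost surely $\dim V^{<t}$ is the number of exponents less than $t$. Counting dimensions, $V^{<t}$ maps onto $(V/U)^{<t}$.

\item[(F2)] \cite{GR}, \cite[Part A, Chapter III, \S\S3 and 6]{BL} Let the action on $W$ be strongly irreducible, with top exponent $\lambda$. Almost surely, every limit point of $A_n/\|A_n\|_W$ in $\operatorname{End}(W)$ has kernel $W^{<\lambda}$. Hence $\inf_n\|A_nw\|/\|A_n\|_W>0$ for all $w\notin W^{<\lambda}$. Each fixed $w\ne0$ lies outside $W^{<\lambda}$ almost surely.

\item[(F3)] \cite[\S4]{BQ} For such $W$ there are $r\ge1$ and a strongly irreducible subquotient $W^\sharp$ of $\bigwedge^rW$ with the following properties. The function $\log\|g\|_{W^\sharp}-r\log\|g\|_W$ is bounded on $\Gamma$. There is a continuous function $\psi$ on the projective space $\mathrm P(W^\sharp)$ such that
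\[
c_W(g,\xi)=\frac1r\log\frac{\|gv\|}{\|v\|}+\psi(g\xi)-\psi(\xi)-\lambda,\qquad \xi=\R v,
\]
satisfies $\int c_W(g,\xi)\,d\mu(g)=0$ for every $\xi$.
\end{enumerate}
Fact (F3) combines Benoist and Quint's reduction to a proximal representation with their solution of the cohomological equation under a second moment.

Fix a composition series $0=V_0\subset\dotsb\subset V_s=\R^d$. Write $W_i=V_i/V_{i-1}$, $\|g\|_i=\|g\|_{W_i}$ and $\chi_i=\lambda(W_i)$. Choose an ergodic $\mu$-stationary probability measure on $\prod_i\mathrm P(W_i^\sharp)$. Let $\xi_0$ have this law and be independent of $(g_n)$. Put $\xi_n=A_n\xi_0$ and
\[
M_n^i=\sum_{j=1}^nc_{W_i}(g_j,\xi_{j-1}^i).
\]
Then $(M_n^i)_{i\le s}$ is a vector martingale with stationary ergodic increments, and the $j$th increment is bounded by $C(1+N(g_j))$. Here and below, $C$ denotes a nonrandom constant that may change from line to line. We have
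\begin{gather}
M_n^i+n\chi_i\le\log\|A_n\|_i+C\quad\text{for every value of }\xi_0,\label{eq2.1}\\
\sup_n\bigl|\log\|A_n\|_i-n\chi_i-M_n^i\bigr|<\infty\quad\text{almost surely},\label{eq2.2}\\
\bigl\|(\log\|A_n\|_i-n\chi_i)^+\bigr\|_{L^p}\le C\sqrt n.\label{eq2.3}
\end{gather}
Indeed, \eqref{eq2.1} follows by telescoping, and \eqref{eq2.2} follows from (F2) for $W_i^\sharp$. For \eqref{eq2.3}, start the martingale from each vector of a basis of $W_i^\sharp$ and apply Burkholder's inequality.

Every simple module $W$ is isomorphic to some $W_i$. We fix such an $i$ and write $M^W=M^i$. By equivalence of norms, \eqref{eq2.1} and \eqref{eq2.2} also hold for $W$.

\begin{lem}\label{lem2.2}
Let $M_n=X_1+\dotsb+X_n$ be a real martingale with stationary ergodic increments in $L^p$, $p>2$, and let $v=\EE X_1^2>0$. For each $\gamma<1/2$, almost surely $\max_{j\le n}M_j\ge n^\gamma$ for all large $n$.
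\end{lem}

\begin{proof}
Take $\max\{\gamma,1/p\}<\alpha<\beta<1/2$. Let $\tau$ be the minimum of $n$ and the exit time from $(-n^\beta,n^\alpha)$. The $L^p$ norm of $\max_{j\le n}|X_j|$ is at most $Cn^{1/p}$. Optional stopping therefore gives
\[
n^\beta\,\PP(M_\tau\le-n^\beta)\le\EE M_\tau^-=\EE M_\tau^+\le Cn^\alpha,\qquad
\EE\sum_{j\le\tau}X_j^2=\EE M_\tau^2\le Cn^{2\beta}.
\]
If $\max_{j\le n}M_j<n^\alpha$, then $M_\tau\le-n^\beta$ or $\tau=n$. Hence
\[
\PP\Bigl(\max_{j\le n}M_j<n^\alpha,\ \sum_{j\le n}X_j^2\ge vn/2\Bigr)\le Cn^{\alpha-\beta}+Cn^{2\beta-1}.
\]
This is summable along $n=2^k$. By the ergodic theorem, the second condition in the event holds for all large $n$. The Borel--Cantelli lemma and monotonicity give $\max_{j\le n}M_j\ge(n/2)^\alpha$ for all large $n$.
\end{proof}

\subsection{Return times}\label{sec2.3}

We pass to return times for two purposes: to make the matrices independent, and to make $G$ connected. The next lemma serves both.

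\begin{lem}\label{lem2.3}
Let $(z_n)$ be a finite irreducible Markov chain and $(g_n)$ a sequence of random invertible matrices. Suppose that, given the past of both sequences, the law of $(z_{n+1},g_{n+1})$ depends only on $z_n$ and gives $N(g_{n+1})$ a finite $p$th moment. Let $\tau_0<\tau_1<\dotsb$ be the times of the visits to a fixed state $z$.
\begin{enumerate}
\item[(1)] The matrices $h_k=g_{\tau_k}\dotsm g_{\tau_{k-1}+1}$, $k\geq1$, are i.i.d., independent of the past up to $\tau_0$, and satisfy \eqref{eq1.2}. Also, $\tau_k/k$ tends almost surely to a positive constant.
\item[(2)] Let $(r_n)$ be a positive adapted process with $r_{n+1}\le e^{2N(g_{n+1})}r_n$. Almost surely, $\inf_kr_{\tau_k}>0$ implies $\inf_nr_n>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Return times have exponential tails, and Minkowski's inequality gives
\[
\|N(h_1)\|_{L^p}\le C\sum_{n\ge1}\PP(\tau_1-\tau_0\ge n)^{1/p}<\infty.
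\]
The rest of (1) follows from the strong Markov property and the law of large numbers.

For (2), there are $T,c>0$ such that, from any state, with probability at least $c$ the chain reaches $z$ within $T$ steps while the sum of the $N(g_j)$ along the way is at most $T$. Fix $\varepsilon>0$ and consider successive stopping times, more than $T$ apart, at which $r_n<\varepsilon$. If there are infinitely many of them, the conditional Borel--Cantelli lemma shows that almost surely $r_{\tau_k}<e^{2T}\varepsilon$ for some $k$. Now let $\varepsilon\to0$ along a sequence.
\end{proof}

For an i.i.d.\ product, apply Lemma~\ref{lem2.3} to $z_n=A_nG^0\in G/G^0$ and $z=G^0$, so that $\tau_0=0$. Let $\mu^0$ be the law of $h_1$, and let $\Gamma^0$ be the semigroup generated by its support. The cosets of $G^0$ are open in $G$, in both the usual and the Zariski topology. Splitting words at their returns to $G^0$, we obtain
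\begin{equation}\label{eq2.4}
\Gamma\cap G^0\ \subset\ \Gamma^0\ \subset\ \overline{\Gamma\cap G^0},
\end{equation}
with closure in the usual topology. The Zariski closure of $\Gamma^0$ is $G^0$.

In both applications of Lemma~\ref{lem2.3}, Oseledets' theorem shows that almost surely every trajectory has an exponent along the full sequence of times. Passing to return times multiplies all these exponents by one positive constant. In particular, it does not change which trajectories decay exponentially.

\section{Almost sure chaotic behaviors}\label{sec3}

This section proves the sufficiency part of our results in the following form.

\begin{prop}\label{prop3.1}
Assume \eqref{eq1.2}. Suppose that the top exponent is $0$ and that $\rho(g)<1$ for some $g\in\Gamma$. Then:
\begin{enumerate}
\item[(1)] almost surely $\liminf_n\|A_n\|=0$;
\item[(2)] almost surely $\limsup_n\|A_nv\|=\infty$ for all $v\notin(\R^d)^{<0}$;
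\item[(3)] if all exponents vanish, some $h\in\Gamma$ has $\|h\|_{\mathrm{co}}>1$.
\end{enumerate}
\end{prop}

A power of $g$ lies in $G^0$. By Section~\ref{sec2.3}, we may therefore replace $\mu$ by $\mu^0$ and assume $G=G^0$. We keep the hypotheses of Proposition~\ref{prop3.1} throughout this section, and write
\[
I=\{i:\chi_i=0\},\qquad [B]=\max_{1\le i\le s}\|B\|_i\quad(B\in G).
\]
We first show that the diagonal blocks are often small simultaneously.

\begin{lem}\label{lem3.2}
There is $c>0$ such that, for all large $m$, each of the events
\[
\bigl\{[A_m]\le e^{-\sqrt m}\bigr\}\quad\text{and}\quad\bigl\{\|A_m\|_i\ge e^{\sqrt m}\text{ for all }i\in I\bigr\}
\]
has probability at least $2c$.
\end{lem}

\begin{proof}
Let $F\subset\R^I$ be the range of the covariance matrix of $(M_1^i)_{i\in I}$. Suppose that $F$ misses the open negative orthant. By separation there is a nonzero $t\in[0,\infty)^I$ orthogonal to $F$. Then $\sum_it_iM_n^i=0$ almost surely for all $n$, and \eqref{eq2.1} gives $\sum_it_i\log\|A_n\|_i\ge-C$. Each element of $\Gamma$ lies in the support of the law of some $A_n$, so by continuity this inequality holds throughout $\Gamma$. It fails for large powers of $g$, a contradiction.

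Thus the subspace $F$ meets both $(-\infty,-1)^I$ and $(1,\infty)^I$. By \eqref{eq2.2}, the central limit theorem for martingales with stationary ergodic square-integrable increments \cite{Bil}, and the Cram\'er--Wold device, $(m^{-1/2}\log\|A_m\|_i)_{i\in I}$ converges in law to a Gaussian vector with support $F$. For $i\notin I$ we have $m^{-1/2}\log\|A_m\|_i\to-\infty$ almost surely. The lemma follows.
\end{proof}

Next we control the off-diagonal blocks. In an orthonormal basis adapted to the composition series, each $B\in G$ is the sum of a block diagonal matrix of norm $[B]$ and a strictly block upper triangular matrix of norm at most $2\|B\|$. When a product is expanded accordingly, every term with $d$ or more strictly triangular factors vanishes. Consequently, if $L\ge d$, $0<a\le b$, and $[B_l]\le a$, $\|B_l\|\le b$ for all $l$, then
\begin{equation}\label{eq3.1}
\|B_L\dotsm B_1\|\le\sum_{j<d}\binom Lj a^{L-j}(2b)^j\le(2L)^da^{L-d}b^d .
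\end{equation}

\begin{lem}\label{lem3.3}
There is an integer $L\geq2$ such that $u(m):=\bigl\|\log^+\|A_m\|\bigr\|_{L^p}\le C\sqrt m$ whenever $m$ is a power of $L$.
\end{lem}

\begin{proof}
Since $p>2$, we can choose $L\ge d$ with $dL^{1/p}\le\sqrt L/2$. Write $A_{Lm}=B_L\dotsm B_1$, where each $B_l$ has the law of $A_m$. Apply \eqref{eq3.1} with $a=\max\{1,\max_l[B_l]\}$ and $b=\max\{1,\max_l\|B_l\|\}$. Using \eqref{eq2.3} and $\chi_i\le0$, we get
\[
u(Lm)\le C\sqrt m+dL^{1/p}u(m),
\]
where $C$ depends on $L$ but not on $m$. Hence $u(Lm)/\sqrt{Lm}\le C+\frac12u(m)/\sqrt m$, and the lemma follows by iteration.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop3.1}]
(1) By Lemmas~\ref{lem3.2} and \ref{lem3.3} and Markov's inequality, there is $T>0$ such that
\[
\PP\bigl([A_m]\le e^{-\sqrt m},\ \|A_m\|\le e^{T\sqrt m}\bigr)\ge c
\]
for all large powers $m$ of $L$. Fix an integer $J\ge d(T+1)+1$. Applying \eqref{eq3.1} to $J$ independent blocks of length $m$ gives
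\[
\PP\bigl(\|A_{Jm}\|\le(2J)^de^{-\sqrt m}\bigr)\ge c^J .
\]
With probability at least $c^J$, infinitely many of these events occur, and then $\liminf_n\|A_n\|=0$. The latter is a tail event because the matrices are invertible, so it has probability $1$.

(2) Lemma~\ref{lem3.2} and the same zero--one argument give $\limsup_n\|A_n\|_i=\infty$ almost surely for each $i\in I$. Fix an outcome for which this, (F1) and (F2) hold, and let $v\notin(\R^d)^{<0}$. Choose $v'\in v+(\R^d)^{<0}$ lying in $V_i$ with $i$ as small as possible. Then $i\ge1$.

The image of $v'$ in $W_i$ is not in $W_i^{<0}$. Otherwise (F1) would allow us to subtract a vector of $V_i^{<0}$ and lower $i$. Thus $i\in I$, and (F2) gives $\inf_n\|A_nv'\|/\|A_n\|_i>0$. Since $A_n(v-v')\to0$, the sequence $(A_nv)$ is unbounded.

(3) If all exponents vanish, then $I=\{1,\dotsc,s\}$, and the limit points in (F2) are invertible. So $\sup_n\|A_n\|_i\|A_n^{-1}\|_i<\infty$ almost surely for each $i$. With positive probability, the second event in Lemma~\ref{lem3.2} occurs infinitely often. Hence some value of some $A_m$ lies in $\Gamma$ and has $\rho(A_m^{-1})\le[A_m^{-1}]<1$. A large power of it has conorm greater than $1$.
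\end{proof}

\section{Absence of contraction implies almost sure nonchaoticity}\label{sec4}

We now show that a trajectory dominates each irreducible block of the module generated by its initial state. There are three steps. First, a large cancellation at a prescribed time is unlikely, uniformly in the time and the starting vector. Second, this qualitative statement improves itself: on the logarithmic scale, all cancellations up to time $n$ are much smaller than $\sqrt n$. Third, a competing block with the same exponent produces a gain of order almost $\sqrt n$, which these cancellations cannot undo.

Until the end of the proof of Proposition~\ref{prop4.6}, we assume \eqref{eq1.2} and $G=G^0$.

\begin{defn}\label{def4.1}
A module $Q$ is \emph{reduced with core} $W$ if $W$ is a simple submodule contained in every nonzero submodule of $Q$, and no composition factor of $Q/W$ is isomorphic to $W$.
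\end{defn}

\begin{lem}\label{lem4.2}
Let $\mathcal C$ be a class of simple modules closed under isomorphism, and let $V$ have a composition factor in $\mathcal C$. Then $V$ has a reduced quotient $Q$ with core $W\in\mathcal C$ such that $Q/W$ has no composition factor in $\mathcal C$.
\end{lem}

\begin{proof}
Among the quotients of $V$ with a factor in $\mathcal C$, let $Q$ have least dimension. For every nonzero submodule $U$ of $Q$, the quotient $Q/U$ has no factor in $\mathcal C$. Hence any simple submodule $W$ of $Q$ belongs to $\mathcal C$. It lies in every nonzero $U$, since otherwise it would embed in $Q/U$.
\end{proof}

Put $\kappa=\sum_{j\ge1}2^{-j}\mu^{*j}$. This measure commutes with $\mu$ under convolution, and its support is Zariski dense in $G$. For a nonzero module $Q$, let $\fA\subset\operatorname{End}(Q)$ be the algebra spanned by the image of $G$. We use the same letters for elements of $G$, or measures on $G$, and for their images in $\fA$.

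The minimal-dimension argument in the next proof adapts Furstenberg's proof that stationary measures do not charge subspaces; see \cite[Part A, Chapter III]{BL}.

\begin{lem}\label{lem4.3}
As $k\to\infty$, we have $\sup_Z\kappa^{*k}(Z)\to0$, where $Z$ ranges over the proper linear subspaces of $\fA$.
\end{lem}

\begin{proof}
Let $q_k(r)=\sup\{\kappa^{*k}(Z):\dim Z\le r\}$. We have $q_k(0)=0$. The identity
\begin{equation}\label{eq4.1}
\kappa^{*(k+1)}(Z)=\int\kappa^{*k}(h^{-1}Z)\,d\kappa(h)
\end{equation}
shows that $q_k(r)$ is nonincreasing in $k$. Suppose the lemma fails, and take the least $r<\dim\fA$ with $q:=\lim_kq_k(r)>0$. Fix an integer $L>2/q$, and let $h_1,\dotsc,h_L$ be independent with law $\kappa$.

For a nonzero linear functional $f$ on $\fA$, put $\Phi_f=\prod_{i\ne j}f(h_ih_j^{-1})$. Each factor is a nonzero regular function on the irreducible variety $G^L$, so $\Phi_f$ is nonzero too. By Zariski density of the support, $\PP(\Phi_f\ne0)>0$. This probability is lower semicontinuous in $f$ by Fatou's lemma. It is therefore at least some $c>0$ on the unit sphere of $\fA^*$.

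Let $\dim Z\le r$ and $\kappa^{*(k+1)}(Z)>0$. Then $Z$ contains some $a\in G$. Choose a unit functional $f$ vanishing on $Za^{-1}$. If $h_i^{-1}Z=h_j^{-1}Z$, then $h_ih_j^{-1}a\in Z$, and so $f(h_ih_j^{-1})=0$. Thus, with probability at least $c$, the subspaces $h_i^{-1}Z$ are distinct. In that case their pairwise intersections have dimension less than $r$, whence
\[
\sum_{i=1}^L\kappa^{*k}(h_i^{-1}Z)\le1+L^2q_k(r-1)\le2
\]
for large $k$. In every case the sum is at most $Lq_k(r)$, which exceeds $2$. Taking expectations and using \eqref{eq4.1}, we get
\[
Lq_{k+1}(r)\le2c+(1-c)Lq_k(r).
\]
In the limit this gives $Lq\le2$, a contradiction.
\end{proof}

\begin{lem}\label{lem4.4}
Let $Q$ be reduced with core $W$. Then
\[
\lim_{D\to\infty}\ \sup_{m\ge0}\ \sup_{y\in Q,\ \|y\|=1}\PP\bigl(\|A_my\|\le e^{-D}\|A_m\|_W\bigr)=0 .
\]
\end{lem}

\begin{proof}
Take a composition series $W=Q_0\subset\dotsb\subset Q_t=Q$. The simple modules $W$ and $Q_j/Q_{j-1}$ are not isomorphic. By the density theorem, some $e_j\in\fA$ acts as the identity on the first and as zero on the second. The product $e_*=e_1\dotsm e_t$ maps $Q$ into $W$ and is the identity on $W$.

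For a unit vector $y\in Q$, the submodule $\fA y$ contains $W$. Thus the linear map $a\mapsto e_*ay$ from $\fA$ to $W$ is onto. It depends continuously on $y$. By compactness there is $C_0$ such that, for all unit vectors $y\in Q$ and $w\in W$, some $a\in\fA$ satisfies
\begin{equation}\label{eq4.2}
ay=w,\qquad\|a\|\le C_0 .
\end{equation}

Fix $\varepsilon>0$. By Lemma~\ref{lem4.3}, choose $k$ such that $\kappa^{*k}$ gives mass less than $\varepsilon$ to every proper subspace of $\fA$. Let $h$ have law $\kappa^{*k}$ and be independent of $(g_n)$. There is $\delta>0$ such that
\[
\PP(|f(h)|\le C_0\delta)\le\varepsilon\quad\text{for all unit }f\in\fA^*.
\]
Otherwise, compactness and the reverse Fatou lemma would yield a unit $f$ with $\PP(f(h)=0)\ge\varepsilon$.

Given $B\in G$ and a unit $y\in Q$, choose a unit $w\in W$ and a unit functional $\ell$ on $Q$ with $\ell(Bw)=\|B\|_W$. By \eqref{eq4.2}, the functional $a\mapsto\ell(Bay)/\|B\|_W$ has norm at least $1/C_0$. Therefore
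\begin{equation}\label{eq4.3}
\PP\bigl(\|Bhy\|\le\delta\|B\|_W\bigr)\le\varepsilon\qquad(B\in G,\ \|y\|=1).
\end{equation}

Finally, we move $h$ from one end of the product to the other. Put $R(g)=\|gy\|/\|g\|_W$. Then
\[
R(hA_m)\le e^{2N(h)}R(A_m),\qquad R(A_mh)\ge e^{-N(h)}\frac{\|A_mhy\|}{\|A_m\|_W}.
\]
Since $\kappa$ commutes with $\mu$, the matrices $hA_m$ and $A_mh$ have the same law. Choose $T$ with $\PP(N(h)>T)\le\varepsilon$. Using \eqref{eq4.3} conditionally on $A_m$, we obtain
\begin{align*}
\PP\bigl(R(A_m)\le\delta e^{-3T}\bigr)
&\le\varepsilon+\PP\bigl(R(A_mh)\le\delta e^{-T}\bigr)\\
&\le2\varepsilon+\PP\bigl(\|A_mhy\|\le\delta\|A_m\|_W\bigr)\le3\varepsilon .
\end{align*}
The numbers $\delta$ and $T$ do not depend on $m$ or $y$, so the lemma is proved.
\end{proof}

Lemma~\ref{lem4.4} gives no rate, so it cannot be summed over time. Its uniformity nevertheless permits an induction over time scales.

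\begin{lem}\label{lem4.5}
Let $Q$ be reduced with core $W$, let $y\in Q\setminus\{0\}$, and put
\[
H_n=\log\|A_ny\|-n\lambda(W)-M_n^W .
\]
For every $\gamma>1/p$, almost surely
\[
\max_{0\le j\le k\le n}(H_j-H_k)=O(n^\gamma).
\]
\end{lem}

\begin{proof}
The pair $(A_ny/\|A_ny\|,\xi_n)$ is a Markov chain. The increment $H_{n+1}-H_n$ is a function of its current state and of $g_{n+1}$. Its absolute value is at most $Y_{n+1}=C(1+N(g_{n+1}))$, and the $Y_n$ are i.i.d.\ and in $L^p$. Write $\PP_z$ for the law of the process started from an arbitrary state $z$. By \eqref{eq2.1} and Lemma~\ref{lem4.4}, the nonincreasing function
\[
\eta(D)=\sup_{z,m}\PP_z(H_0-H_m>D)
\]
tends to $0$ as $D\to\infty$. Define
\[
\Delta[a,b]=\max_{a\le j\le k\le b}(H_j-H_k),\qquad P(t,D)=\sup_z\PP_z(\Delta[0,t]>D).
\]
Note that $\Delta[a,b']\le\Delta[a,b]+\Delta[b,b']$ for $a\le b\le b'$. We claim that, for positive integers $t,k,L$ and $D>0$,
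\begin{align}
P(t,2kD)&\le P(t,D)^k+t\,\PP(Y_1>D),\label{eq4.4}\\
P(Lt,9D)&\le L\,P(t,4D)+L^2\eta(D).\label{eq4.5}
\end{align}

To prove \eqref{eq4.4}, let $T_0=0$, and let $T_{j+1}$ be the first $n>T_j$ with $\Delta[T_j,n]>D$. Suppose that $Y_1,\dotsc,Y_t\le D$. Then $\Delta[T_j,T_{j+1}]\le2D$ whenever $T_{j+1}\le t$. So $\Delta[0,t]>2kD$ forces $T_k\le t$. By the strong Markov property, $T_k\le t$ has probability at most $P(t,D)^k$.

To prove \eqref{eq4.5}, divide $[0,Lt]$ into $L$ intervals of length $t$. Suppose that $\Delta\le4D$ on each interval, and that $H_a-H_b\le D$ for all division points $a<b$. Then $\Delta[0,Lt]\le9D$. There are at most $L^2$ pairs $a<b$, so a union bound and the Markov property give \eqref{eq4.5}.

Fix $\beta\in(1/p,\gamma)$ and an integer $L$ with $L^\beta\ge9$. Put $D_l=D_0L^{\beta l}$ and $\pi_l=P(L^l,D_l)$, with $D_0$ to be chosen. Markov's inequality gives
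\begin{equation}\label{eq4.6}
L^l\,\PP(Y_1>D_l)\le D_0^{-p}L^{l(1-\beta p)}\,\EE Y_1^p .
\end{equation}
Combining \eqref{eq4.5}, \eqref{eq4.4} with $k=2$, and \eqref{eq4.6}, we find
\[
\pi_{l+1}\le L\pi_l^2+LD_0^{-p}\,\EE Y_1^p+L^2\eta(D_0).
\]
Choose $D_0$ so large that $\pi_0\le1/(2L)$ and the last two terms add up to at most $1/(4L)$. By induction, $\pi_l\le1/(2L)$ for every $l$.

Now \eqref{eq4.4} with $k=l$, together with \eqref{eq4.6}, shows that $\sum_{l\ge1}P(L^l,2lD_l)<\infty$. By the Borel--Cantelli lemma and monotonicity, $\Delta[0,n]=O(n^\beta\log n)$ almost surely. This proves the lemma.
\end{proof}

\begin{prop}\label{prop4.6}
Assume \eqref{eq1.2} and $G=G^0$. For every $x\ne0$ and every composition factor $U$ of $V_x$,
\[
\inf_{n\ge1}\frac{\|A_nx\|}{\|A_n\|_U}>0\quad\text{almost surely}.
\]
\end{prop}

\begin{proof}
Put $\lambda=\lambda(V_x)$. By (F1), some factor of $V_x$ has top exponent $\lambda$, and its norm eventually dominates that of every factor with a smaller top exponent. We may therefore assume $\lambda(U)=\lambda$.

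Let $\mathcal C$ be the class of simple modules $W$ for which
\[
\sup_n\bigl|\log\|A_n\|_W-\log\|A_n\|_U\bigr|<\infty\quad\text{almost surely}.
\]
Lemma~\ref{lem4.2} gives a reduced quotient $Q$ of $V_x$ with core $W\in\mathcal C$ such that $Q/W$ has no factor in $\mathcal C$. In particular $\lambda(W)=\lambda$. The image $y$ of $x$ generates $Q$, and $\|A_nx\|\ge\|A_ny\|$. It is enough to prove that
\begin{equation}\label{eq4.7}
\liminf_{n\to\infty}\|A_ny\|/\|A_n\|_W>0\quad\text{almost surely}.
\end{equation}

\emph{Case I: every factor of $Q/W$ has top exponent less than $\lambda$.} This includes the case $Q=W$. By (F1), almost surely we can write $y=w+v$ with $w\in W$ and $v\in Q^{<\lambda}$. Then $\|A_nv\|/\|A_n\|_W\to0$. If $w\in W^{<\lambda}$, the ratio in \eqref{eq4.7} tends to $0$. By Lemma~\ref{lem4.4} and Fatou's lemma, this has probability $0$. If $w\notin W^{<\lambda}$, then (F2) gives \eqref{eq4.7}.

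\emph{Case II: some factor $W'$ of $Q/W$ has top exponent $\lambda$.} Since $W'\notin\mathcal C$, it follows from \eqref{eq2.2} that the martingale $M^{W'}-M^W$ is not identically zero. Fix $1/p<\gamma<\gamma'<1/2$.

By Lemma~\ref{lem4.2}, $Q$ has a reduced quotient $Q'$ whose core is isomorphic to $W'$. The image $y'$ of $y$ in $Q'$ is nonzero, because $y$ generates $Q$. Apply Lemma~\ref{lem4.5} to $Q'$ and $y'$, comparing times $0$ and $j$, and use \eqref{eq2.2}. Almost surely, uniformly in $j\le n$,
\[
\log\|A_jy\|\ge\log\|A_jy'\|\ge j\lambda+M_j^{W'}-O(n^\gamma).
\]
Let $H_n$ be the process of Lemma~\ref{lem4.5} for $Q$ and $y$. By that lemma, the last inequality and Lemma~\ref{lem2.2}, almost surely for large $n$,
\begin{align*}
H_n&\ge\max_{j\le n}H_j-O(n^\gamma)\\
&\ge\max_{j\le n}\bigl(M_j^{W'}-M_j^W\bigr)-O(n^\gamma)\ \ge\ n^{\gamma'}-O(n^\gamma).
\end{align*}
Thus $H_n\to\infty$, and \eqref{eq2.2} gives \eqref{eq4.7}.
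\end{proof}

We now drop the assumption $G=G^0$ and prove the statements of Section~\ref{sec1.2}.

\begin{proof}[Proof of Theorem~\ref{thm1.4}]
The spectral radius on a module is at most the largest norm on its composition factors. So Proposition~\ref{prop4.6} gives (2).

For (1), let $W_1,\dotsc,W_s$ be the composition factors of $\R^d$ under $G^0$. For each $i$, Lemma~\ref{lem4.2} provides a reduced quotient $Q_i$ of the $G^0$-module $\R^d$ with core isomorphic to $W_i$. Let $E$ be the union of the kernels of the maps $\R^d\to Q_i$. If $x\notin E$, the image of $V_x$ in each $Q_i$ is nonzero and hence contains the core. So every $W_i$ is a factor of $V_x$. Proposition~\ref{prop4.6} for $\mu^0$ now gives
\begin{equation}\label{eq4.8}
\inf_k\frac{\|A_{\tau_k}x\|}{\max_i\|A_{\tau_k}\|_{W_i}}>0\quad\text{almost surely},
\end{equation}
where the $\tau_k$ are the return times to $G^0$.

For $g\in G$, let $\langle g\rangle$ be the largest norm of $g$ on the factors of a fixed composition series of $\R^d$ under $G$. Then $\rho(g)\le\langle g\rangle$. By Clifford's theorem, each of these factors is a direct sum of simple $G^0$-modules. Hence $\langle g\rangle\le C\max_i\|g\|_{W_i}$ for $g\in G^0$. The process $r_n=\|A_nx\|/\langle A_n\rangle$ satisfies the hypothesis of Lemma~\ref{lem2.3}(2). So \eqref{eq4.8} implies $\inf_nr_n>0$ almost surely, which proves (1).
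\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.5}]
By Proposition~\ref{prop4.6} and (F1), the exponent of $x$ under $\mu^0$ is the top exponent of $\mu^0$ on $V_x$. That exponent is therefore $0$.

Suppose that some $g\in\Gamma\cap G^0$ has $\rho(g|_{V_x})<1$. By \eqref{eq2.4}, Proposition~\ref{prop3.1} applies to the action of $\mu^0$ on $V_x$. Almost surely $x\notin V_x^{<0}$, so $(A_{\tau_k}x)$ is irregular, and hence so is $(A_nx)$.

If there is no such $g$, then $\rho(A_{\tau_k}|_{V_x})\ge1$ for every $k$. Theorem~\ref{thm1.4}(2) for $\mu^0$ gives $\inf_k\|A_{\tau_k}x\|>0$ almost surely. Lemma~\ref{lem2.3}(2) with $r_n=\|A_nx\|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.3}]
Apply Lemma~\ref{lem2.3} with $z_n=\sigma(n)$, $g_n=S_{\sigma(n)}$ and $z=1$. Let $\mu$ be the law of $h_1$. The products along cycles ending in the letter $1$ form a dense subset of the corresponding semigroup $\Gamma$. We have
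\[
x_{\tau_k}(x_0,\sigma)=h_k\dotsm h_1Bx_0,\qquad B=S_{\sigma(\tau_0)}\dotsm S_{\sigma(1)}.
\]
The matrix $B$ is invertible, takes countably many values, and is independent of $(h_k)$.

(1) If there is no contracting cycle, then $\rho(h_k\dotsm h_1)\ge1$ for every $k$. For Lebesgue-a.e.\ $x_0$, no possible value of $Bx_0$ lies in the set $E$ of Theorem~\ref{thm1.4}(1). For such $x_0$, that theorem and Lemma~\ref{lem2.3}(2) give $\inf_n\|x_n(x_0,\sigma)\|>0$ almost surely. Fubini's theorem yields the assertion.

(2) Repeat a contracting cycle many times, and join it to the letter $1$ at both ends by fixed paths of the chain. This produces an element of $\Gamma$ of norm less than $1$. The top exponent of $\mu$ is $0$, so Proposition~\ref{prop3.1} applies. Almost surely, every trajectory that does not decay exponentially is irregular along the times $\tau_k$, and hence irregular. The decaying states form a proper subspace because the top exponent is $0$.
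\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.2}]
Clearly (b) implies (a).

Assume (a). If some exponent were nonzero, then by Oseledets' theorem almost every law would have a nonzero trajectory tending to $0$ or to $\infty$, as observed in \cite[Proposition 2.5]{D1}. If there were no contracting cycle, Theorem~\ref{thm1.3}(1) would show that almost no law is chaotic. So (c) holds.

Assume (c). Almost surely no nonzero trajectory decays exponentially, so Theorem~\ref{thm1.3}(2) gives (b). Moreover, Proposition~\ref{prop3.1}(3) applies to the measure $\mu$ of the preceding proof. Since products along cycles are dense in $\Gamma$, there is an expanding cycle. So (d) holds.

Finally, replacing each $S_k$ by its inverse transpose negates the exponents and interchanges contracting and expanding cycles. The implication (c)$\Rightarrow$(d) for that system is the implication (d)$\Rightarrow$(c) for System \eqref{eq1.1}.
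\end{proof}

\begin{example}\label{ex4.7}
Let all $S_k$ be upper triangular, and choose the letters independently with probabilities $p_k>0$. Let $a_k\in\R^d$ list the logarithms of the absolute values of the diagonal entries of $S_k$. The exponents vanish exactly when $\sum_kp_ka_k=0$. In that case the convex cone generated by the $a_k$ equals their linear span. By Theorem~\ref{thm1.2}, almost every law is chaotic if and only if
\[
\sum_kp_ka_k=0\quad\text{and}\quad\operatorname{span}\{a_1,\dotsc,a_K\}\cap(0,\infty)^d\ne\emptyset .
\]
The entries above the diagonal play no role. They do matter for residual chaos: deleting them in Example~\ref{ex2.1} leaves no chaotic law, since the product of the two coordinates is then constant along trajectories.
\end{example}

\begin{remark}\label{rem4.8}
Theorem~\ref{thm1.5} fails if \eqref{eq1.2} is assumed only for some $p<2$. Take $\max\{p,1\}<\alpha<2$ and $1/2<\gamma<1/\alpha$. Let $\mu$ be the law of
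\[
\operatorname{diag}(e^{u+v_1},e^{u-v_1},\dotsc,e^{u+v_k},e^{u-v_k}),
\]
where $u$ is a fair sign, the $v_i$ are symmetric $\alpha$-stable, and all are independent. The exponents vanish, and the support contains $e^{-1}\mathrm{Id}$. The probability that the $n$th partial sums of all the $v_i$ lie in $[-n^\gamma,n^\gamma]$ is $O(n^{k(\gamma-1/\alpha)})$, which is summable for large $k$. The partial sums of $u$ are $o(n^\gamma)$. Hence $\|A_nx\|\to\infty$ almost surely for $x=(1,\dotsc,1)$.
\end{remark}

\section{Concluding remarks}\label{sec5}

Under finite irreducible Markovian switching, a nonsingular linear inclusion is almost surely chaotic exactly when its Lyapunov exponents vanish and one of its cycles contracts. Cancellation can produce chaos along a residual set of laws without any contraction, but such chaos has probability zero for every Markov measure. The reason is Theorem~\ref{thm1.4}, which bounds a typical trajectory of an independent product from below by a random constant times the spectral radius. Our proofs use a logarithmic moment of order $p>2$, which is automatic for finite systems. We have not decided whether Theorems~\ref{thm1.4} and \ref{thm1.5} remain true for $p=2$.

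\end{document}
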